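# UNIVERSAL APPROXIMATION PROPERTY OF RANDOM NEURAL NETWORKS WITH UNTRAINED READOUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-hidden-layer neural networks whose weights, biases, and linear readouts are all fixed at initialization, so that training consists of keeping or discarding each neuron. We show that the universal approximation theorem of Neufeld and Schmocker in Bochner spaces remains true for this model. The readouts need not even be small: the values $\pm1$ suffice for every non-polynomial activation function with modulus of continuity $O(|\log h|^{-3})$. A condition of this kind is needed, since the statement fails for an activation function with modulus $O(|\log h|^{-1/9})$. Moreover, we characterize the activation functions for which small readouts of a single sign suffice. On bounded domains the criterion involves the derivatives of even order, while on unbounded domains fractional derivatives appear.

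## 1. INTRODUCTION

The approximation theory of neural networks begins with [Cybenko, 1989] and [Hornik et al., 1989]. By [Leshno et al., 1993], single-hidden-layer networks with a continuous activation function approximate all continuous functions on compact sets precisely when that activation function is not a polynomial. Versions on non-compact domains were obtained in [Cuchiero et al., 2023], [Neufeld and Schmocker, 2024], and [Schmocker and Teichmann, 2026].

In a *random* neural network, the weights and biases are sampled once and only the linear readout is fitted (see [Huang et al., 2006], [Rahimi and Recht, 2007], and [Gonon et al., 2023]). By [Neufeld and Schmocker, 2023, Theorem 3.5], such networks approximate every random function in a Bochner space $L^r(\Omega;X)$, where $X$ may be a weighted $C^k$-, $L^p$-, or Sobolev space. A later version of that paper treats abstract feature maps, and [Darges, 2026] treats complex-valued activation functions. In all of these results, the readout of each neuron is chosen freely in a vector space.

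We ask whether the readout has to be trained at all. It is fixed at initialization as well, and one only decides which neurons to keep. Pruning of untrained networks was studied empirically in [Ramanujan et al., 2020]. For continuously distributed readouts, neuron pruning was related to random feature models in [Malach et al., 2020] and used for universality on compact sets in [Williams et al., 2024]. For discrete readouts, the question concerns the density of an additive semigroup (see [Borodin, 2014] and [Borodin and Shklyaev, 2023]). The closest work is [Shklyaev, 2023], which gives sufficient conditions for the density of sums of neurons with all coefficients equal to one, on the real line and on compact sets.

The first contribution of this paper strengthens [Neufeld and Schmocker, 2023, Theorem 3.5]: under the same hypotheses, one trained bit per neuron replaces $d$ trained real numbers. If the readouts take both signs and are scaled down as the width grows, this follows from a counting argument. The harder case is that of unscaled readouts such as $\pm1$, where the Hahn–Banach theorem does not apply. We prove universality in this case under a logarithmic modulus of continuity, which covers the standard activation functions. We also construct a counterexample whose modulus is logarithmic with a smaller exponent. In particular, the theorem of [Leshno et al., 1993] is false over the integers.

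The second contribution concerns readouts confined to a half-space, for example readouts that are all equal. Here we find necessary and sufficient conditions on the activation function. They show, for instance, that GELU networks with small equal readouts are universal for weights $(1+\|u\|)^\gamma$ with $\gamma>2$, but not when $\gamma$ is close to $1$.

**1.1. Outline.** Section 2 contains the density results for deterministic networks with restricted readouts. Section 3 contains the universal approximation theorems for random networks. The proofs are given in Sections 4 and 5.

**1.2. Notation.** We fix dimensions $m,d\in\mathbb N$ and an order $k\in\mathbb N_0$. For $\gamma\ge0$, the space $C^k_{pol,\gamma}(\mathbb R^m;\mathbb R^d)$ consists of the $C^k$-functions with finite norm
$$\max_{|\alpha|\le k}\ \sup_u\ \frac{\|\partial_\alpha f(u)\|}{(1+\|u\|)^\gamma}.$$
For $\gamma>0$, we write $\mathcal B^k_\gamma(\mathbb R^m;\mathbb R^d)$ for the closed subspace on which these quotients vanish at infinity. This is the space $\overline{C^k_b(\mathbb R^m;\mathbb R^d)}^\gamma$ of [Neufeld and Schmocker, 2023, Lemma 6.1]. The target space is omitted when it is $\mathbb R$.

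For $D\subseteq\mathbb R^d$, the set $\operatorname{cone}(D)$ consists of the non-negative linear combinations of elements of $D$. We write $\Delta_hf:=f(\cdot+h)-f$.

For $s\ge0$, let $\Lambda^s$ be the Fourier multiplier $|\xi|^s$ on $\mathbb R$. If $\phi\in C_c^\infty(\mathbb R)$, then $\Lambda^s\phi$ is smooth and $O(|t|^{-1-s})$ at infinity, and it equals $\pm\phi^{(s)}$ if $s$ is an even integer (see [Gelfand and Shilov, 1964, Chapter II]). Hence, for $\rho\in C^0_{pol,\gamma_0}(\mathbb R)$, the distribution $\langle\Lambda^s\rho,\phi\rangle:=\int\rho\,\Lambda^s\phi$ is defined for all $s\in2\mathbb N_0\cup(\gamma_0,\infty)$. A distribution has *constant sign* if it is non-negative or non-positive. This includes the zero distribution.

## 2. DETERMINISTIC NEURAL NETWORKS

We work in the function spaces of [Neufeld and Schmocker, 2023, Definition 2.3].

**Definition 2.1.** Let $U\subseteq\mathbb R^m$ (open, if $k\ge1$) and $\gamma>0$. A Banach space $X$ of (classes of) functions $U\to\mathbb R^d$ is *$(k,U,\gamma)$-approximable* if restriction to $U$ maps $\mathcal B^k_\gamma(\mathbb R^m;\mathbb R^d)$ continuously onto a dense subspace of $X$.

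**Definition 2.2.** For $\rho\in C^0(\mathbb R)$ and $D\subseteq\mathbb R^d$, let $\mathcal{NN}^\rho(D)$ be the set of functions
$$u\mapsto\sum_{n=1}^Ny_n\,\rho(a_n^\top u-b_n),\qquad N\in\mathbb N_0,\quad a_n\in\mathbb R^m,\quad b_n\in\mathbb R,\quad y_n\in D.$$

This set is closed under addition. For example, $\mathcal{NN}^\rho(\{-1,1\})=\mathcal{NN}^\rho(\mathbb Z)$. We use the following known result for unrestricted readouts.

**Theorem 2.3** ([Neufeld and Schmocker, 2023, Lemmas 2.5 and 8.2, Theorem 2.6]). *Let $X$ be $(k,U,\gamma)$-approximable and $\rho\in\mathcal B^k_\gamma(\mathbb R)$. Then $X$ is separable, and $(y,a,b)\mapsto y\rho(a^\top\cdot-b)\in X$ is continuous. If $\rho$ is non-polynomial, then $\mathcal{NN}^\rho(\mathbb R^d)$ is dense in $X$.*

**2.1. Discrete readouts.** We first consider sets $D$ which lie in no half-space through the origin.

**Definition 2.4.** We call $\rho$ *log-continuous of order $\beta>0$* if there are $\ell\ge k$ and $C>0$ such that $\rho\in C^\ell(\mathbb R)$ and
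$$\|\Delta_h\rho^{(\ell)}\|_\infty\le C|\log h|^{-\beta},\qquad 0<h\le1/2.$$

This holds for every $\beta$ if some derivative of order at least $k$ is uniformly Hölder continuous. The next theorem is proved in Sections 4.2 and 4.3.

**Theorem 2.5.**

*(i) Let $X$ be $(k,U,\gamma)$-approximable and $\operatorname{cone}(D)=\mathbb R^d$. If $\rho\in\mathcal B^k_\gamma(\mathbb R)$ is non-polynomial and log-continuous of order $3$, then $\mathcal{NN}^\rho(D)$ is dense in $X$.*

*(ii) Let $k=0$ and $m=d=1$. There is a bounded non-polynomial $\rho$, log-continuous of order $1/9$, with the following property. If $g\in\mathcal{NN}^\rho(\mathbb Z)$ and $\max_{[0,1]}g-\min_{[0,1]}g\le1$, then $g(x)=g(x')$ for some $x\in[0,\frac1{10}]$ and $x'\in[\frac9{10},1]$. In particular, $\mathcal{NN}^\rho(\mathbb Z)$ is not dense in $C^0([0,1])$.*

**2.2. One-sided readouts.** Non-negative readouts preserve positivity and convexity of the activation function. The following condition excludes these obstructions and their analogues of other orders.

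**Definition 2.6.** Let $\gamma_0\ge0$. A function $\rho\in C^k_{pol,\gamma_0}(\mathbb R)$ is *$\gamma_0$-oscillating* if there is no $s\in2\mathbb N_0\cup(\gamma_0,\infty)$ for which $\Lambda^s\rho$ has constant sign.

The next theorem, proved in Section 4.4, shows that there are no other obstructions.

**Theorem 2.7.** *Let $\operatorname{span}(D)=\mathbb R^d\neq\operatorname{cone}(D)$.*

*(i) Let $\rho\in C^k_{pol,\gamma_0}(\mathbb R)$. Then $\mathcal{NN}^\rho(\operatorname{cone}(D))$ is dense in every $(k,U,\gamma)$-approximable space with $\gamma>\gamma_0$ if and only if $\rho$ is $\gamma_0$-oscillating.*

*(ii) Let $\rho\in\mathcal B^k_\gamma(\mathbb R)$ with $\rho^{(k)}$ locally absolutely continuous. Then $\mathcal{NN}^\rho(D)$ is dense in every $(k,U,\gamma)$-approximable space with bounded $U$ if and only if none of the distributions $\rho,\rho'',\rho^{(4)},\dots$ has constant sign.*

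**Example 2.8.** The following functions are log-continuous of every order, with $k=0$ for (leaky) ReLU and $k$ arbitrary otherwise.

| | Activation function | $\gamma_0$-oscillating |
|---|---|---|
| (i) | $\tanh$, or sigmoid minus a constant in $(0,1)$ | for every $\gamma_0\ge0$ |
| (ii) | GELU, SiLU | for $\gamma_0=2$, but not for $\gamma_0=1$ |
| (iii) | sigmoid, softplus, ReLU, leaky ReLU | for no $\gamma_0$ |

By (ii), the fractional orders cannot be omitted from Definition 2.6.

## 3. RANDOM NEURAL NETWORKS

We now fix a probability space $(\Omega,\mathcal F,\mathbb P)$ which carries all parameters of the network.

**Assumption 3.1.** The sequence $(A_n,B_n)_{n\in\mathbb N}$ is i.i.d. with full support in $\mathbb R^m\times\mathbb R$. The sequence $(V_n)_{n\in\mathbb N}$ is independent of it and takes values in a closed set $D\subseteq\mathbb R^d$. For every open set $O$ meeting $D$, almost surely
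$$\liminf_{N\to\infty}\tfrac1N\,\#\{n\le N:V_n\in O\}>0.$$

The condition on $(A_n,B_n)$ is that of [Neufeld and Schmocker, 2023, Assumption 3.1]. The readouts $V_n$ may be i.i.d. with any law, in which case $D$ is its support. They may also be deterministic and periodic, such as $V_n=(-1)^n$ or $V_n=1$. Let $\mathcal F_{A,B,V}$ be the $\sigma$-algebra generated by the three sequences.

We also fix a bounded sequence of scales $c_N>0$ with $Nc_N\to\infty$. The main examples are $c_N=N^{-1/2}$ and $c_N=1$. For bounded $\rho$ and $D$, the condition $Nc_N\to\infty$ is needed to reach functions of arbitrarily large norm.

**Definition 3.2.** A *pruned random neural network of width $N$* is a map
$$\Phi_N=c_N\sum_{n=1}^NM_nV_n\,\rho(A_n^\top\cdot-B_n)$$
with $\mathcal F_{A,B,V}$-measurable masks $M_n:\Omega\to\{0,1\}$. We say that *pruning is universal in $X$* if, for every $r\in[1,\infty)$ and $F\in L^r(\Omega,\mathcal F_{A,B,V},\mathbb P;X)$, there are such networks $\Phi_N$ with
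$$\|F-\Phi_N\|_X\to0\ \text{ almost surely}\qquad\text{and}\qquad\mathbb E\big[\|F-\Phi_N\|_X^r\big]\to0.$$

The following two theorems are the main results. Both are proved in Section 5.

**Theorem 3.3** (Universal Approximation). *Let Assumption 3.1 hold with $\operatorname{cone}(D)=\mathbb R^d$. Let $X$ be $(k,U,\gamma)$-approximable and let $\rho\in\mathcal B^k_\gamma(\mathbb R)$ be non-polynomial.*

*(i) If $c_N\to0$, or if $\rho$ is log-continuous of order $3$, then pruning is universal in $X$.*

*(ii) If $\rho$ is log-continuous of order $3$ and $(V_n)$ is i.i.d., then almost surely the sums of consecutive neurons*
$$\sum_{n=N_1}^{N_2}V_n\,\rho(A_n^\top\cdot-B_n),\qquad N_1\le N_2,$$
*form a dense subset of $X$.*

*(iii) If $D=\{-1,1\}$, $X=C^0([0,1]^m)$, and $\rho$ is the function of Theorem 2.5 (ii), then pruning is universal in $X$ only if $c_N\to0$.*

If $\operatorname{span}(D)\ne\mathbb R^d$, all networks take values in a proper subspace. Thus only the following case remains.

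**Theorem 3.4** (One-Sided Readouts). *Let Assumption 3.1 hold with $\operatorname{span}(D)=\mathbb R^d\ne\operatorname{cone}(D)$.*

*(i) Let $c_N\to0$ and $\rho\in C^k_{pol,\gamma_0}(\mathbb R)$. Then pruning is universal in every $(k,U,\gamma)$-approximable space with $\gamma>\gamma_0$ if and only if $\rho$ is $\gamma_0$-oscillating.*

*(ii) Let $\rho\in\mathcal B^k_\gamma(\mathbb R)$ with $\rho^{(k)}$ locally absolutely continuous. Then pruning is universal in every $(k,U,\gamma)$-approximable space with bounded $U$ if and only if none of $\rho,\rho'',\rho^{(4)},\dots$ has constant sign.*

**Remark 3.5.** These results compare with the literature as follows.

(i) Let $V_n$ cycle through the vectors $\pm e_1,\dots,\pm e_d$ and take $c_N=N^{-1/2}$. Then Theorem 3.3 (i) yields both parts of [Neufeld and Schmocker, 2023, Theorem 3.5], with every readout equal either to zero or to a vector prescribed in advance.

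(ii) The readouts in [Malach et al., 2020] and [Williams et al., 2024] range over a continuum containing arbitrarily small values. Here they may have any law, and one mask serves all $d$ outputs.

(iii) In comparison with the sufficient conditions of [Shklyaev, 2023], Theorem 2.7 (ii) is a characterization, and Theorem 2.5 (i) covers derivatives and unbounded domains in $\mathbb R^m$.

**Remark 3.6.** We do not determine the critical order of log-continuity, which for $k=0$ lies in $[1/9,3]$. We also leave open the case of unscaled one-sided readouts on unbounded domains. No rates, and no efficient method for finding the masks, are claimed.

## 4. PROOFS OF RESULTS IN SECTION 2

Since the biases range over $\mathbb R$, we write $+b$ instead of $-b$ in this section. We abbreviate $Y:=\mathcal B^k_\gamma(\mathbb R)$ and call a network *univariate* if $m=d=1$.

### 4.1. Preliminary Results: Reduction to One Variable.

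We equip $C^k(\mathbb R)$ with locally uniform convergence of the derivatives up to order $k$.

**Lemma 4.1.** *Let $X$ be $(k,U,\gamma)$-approximable, let $\rho\in Y$ be non-polynomial, let $\Sigma\subseteq\mathbb R$, and let $v_1,\dots,v_d$ be a basis of $\mathbb R^d$. Assume that the univariate networks with readouts in $\Sigma$ are dense in $Y$, or that they are dense in $C^k(\mathbb R)$ and $U$ is bounded. Then $\mathcal{NN}^\rho(\Sigma v_1\cup\dots\cup\Sigma v_d)$ is dense in $X$.*

*Proof.* The map $f\mapsto v_if(a^\top\cdot+b)$ is continuous from $Y$ to $X$ and sends networks to networks. If $U$ is bounded, it is also continuous on $C^k(\mathbb R)$, because we may multiply by a test function equal to one on $U$. In both cases, the closure in question contains $tv_i\rho(a^\top\cdot+b)$ for all $t\in\mathbb R$ and all $i,a,b$. It is closed under addition, so it equals $X$ by Theorem 2.3. ∎

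### 4.2. Proof of Theorem 2.5 (i).

The idea is to find one line inside the closed group generated by the neurons. If the activation function is smooth, difference quotients provide it. Otherwise, we zoom in on a large Littlewood–Paley piece and represent it by a random sum, in the manner of Maurey's empirical method (see [Pisier, 1981]).

*Step 1: reductions.* Let $v\in D$ and write $-v=\sum_it_iv_i$ with $t_i\ge0$ and $v_i\in D$. By Dirichlet's approximation theorem, there are $Q\in\mathbb N$ and $p_i\in\mathbb N_0$ such that all $|Qt_i-p_i|$ are as small as we wish. Then $(Q-1)v+\sum_ip_iv_i$ is close to $-v$. Hence the closure of $\mathcal{NN}^\rho(D)$ contains $\mathcal{NN}^\rho(D\cup(-D))$. By Lemma 4.1, it suffices to show that the closure $G\subseteq Y$ of the univariate networks with integer readouts equals $Y$.

The set $G$ is a closed additive group, invariant under affine substitutions. By Theorem 2.3, it therefore suffices to find a non-polynomial $\psi\in Y$ such that
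$$t\psi\in G\qquad\text{for all }t>0.\tag{1}$$

Let $\ell$ be as in Definition 2.4. A continuous function with $\Delta_y^{\ell+2}\rho=0$ for all $y$ is a polynomial. Hence $\sigma:=\Delta_y^{\ell+1}\rho\in G$ is non-constant for some $y>0$. Recall that $\Delta_y^if$ equals $y^i$ times an average of translates of $f^{(i)}$. It follows that $\sigma,\dots,\sigma^{(k)}$ are bounded and that $\tau:=\sigma^{(k)}$ satisfies
$$\|\Delta_h\tau\|_\infty\le C|\log h|^{-3},\qquad0<h\le1/2.\tag{2}$$

Choose an even $\chi_0\in C_c^\infty((-2,2))$ equal to one on $[-1,1]$, and put $\chi_1(\xi):=\chi_0(\xi)-\chi_0(2\xi)$. Let $P_0$ be the Fourier multiplier $\chi_0(\xi)$, and let $P_j$ be the multiplier $\chi_1(2^{-j}\xi)$ for $j\ge1$. Define
$$\eta_j:=\|P_j\tau\|_\infty,\qquad\omega_j:=\sup_{|h|\le2^{-j}}\|\Delta_h^2\tau\|_\infty.$$
Since $\tau$ is bounded and uniformly continuous, the series $\sum_jP_j\tau$ converges uniformly to $\tau$. In particular, $\eta_j\to0$. Bernstein's inequality $\|(P_l\tau)''\|_\infty\le4^{l+1}\eta_l$ gives
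$$\omega_j\le4\sum_{l\ge0}\min(1,4^{l-j})\,\eta_l.\tag{3}$$
Moreover, $(\omega_j)$ is non-increasing, and $\sum_j\omega_j^{2/5}<\infty$ by (2).

*Step 2: the case that $\eta_j\le\omega_j^{7/5}$ for all $j\ge j_0$.* Enlarge $j_0$ so that $\sum_{l\ge j_0}\omega_l^{2/5}\le1/16$, and put $w_j:=4^j\omega_j$. For $j\ge j_0$, inequality (3) yields
$$w_j\le C+4\sum_{j_0\le l<j}w_l\,\omega_l^{2/5}+4w_j\sum_{l\ge j}\omega_l^{2/5}\le C+\frac14\max_{j_0\le l\le j}w_l .$$
Thus $(w_j)$ is bounded, so $\eta_j=O(4^{-7j/5})$ and $\sum_j4^j\eta_j<\infty$. By Bernstein's inequality, $\sigma$ has bounded derivatives up to order $k+2$. Therefore $n\Delta_{t/n}\sigma\to t\sigma'$ in $Y$, which proves (1) with $\psi:=\sigma'$. This function is non-polynomial because $\sigma$ is bounded and non-constant.

*Step 3: the case that $\eta_j>\omega_j^{7/5}$ for infinitely many $j$.* We consider only these $j$ and write $h:=2^{-j}$. Choose $b_j$ with $|P_j\tau(b_j)|\ge\eta_j/2$, and define
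$$\psi_j(x):=\frac{(P_j\sigma)(b_j+hx)}{h^k\eta_j}.$$
Then $\|\psi_j^{(k)}\|_\infty=1$, and the spectrum of $\psi_j$ lies in $\{1/2\le|\xi|\le2\}$. Hence, for each $i\ge0$, the function $\psi_j^{(i)}$ is the convolution of $\psi_j^{(k)}$ with a fixed Schwartz function, and is bounded uniformly in $j$. By the Arzelà–Ascoli theorem and $\gamma>0$, a subsequence converges in $Y$ to some $\psi$. This limit has its spectrum in the same set, and $|\psi^{(k)}(0)|\ge1/2$. So $\psi$ is non-polynomial.

Fix $t>0$. It remains to show that $\operatorname{dist}_Y(t\psi_j,G)\to0$. Since $e^{\mathrm i\xi}\ne1$ on the support of $\chi_1$, there is a real Schwartz function $\chi$ with
$$\int\chi(y)e^{\mathrm iy\xi}dy=\frac{\chi_1(\xi)}{(e^{\mathrm i\xi}-1)^{k+2}},\qquad\text{whence}\qquad P_j\sigma=\int\chi(y)\,(\Delta_h^{k+2}\sigma)(\cdot+hy)\,dy.$$
Let $Z$ have density $|\chi|/\|\chi\|_1$, and consider the random element
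$$\zeta(x):=\operatorname{sgn}\chi(Z)\,(\Delta_h^{k+2}\sigma)(b_j+hx+hZ)$$
of $G$. For $i\le k$, the function $\zeta^{(i)}$ is $\pm h^k$ times an average of translates of $\Delta_h^{i+2}\tau$, evaluated at $hx$. Together with (2), this gives
$$|\zeta^{(i)}|\le2^kh^k\omega_j,\qquad|\zeta^{(i)}(x)-\zeta^{(i)}(x')|\le Ch^kL^{-3}\quad\text{if }|x-x'|\le e^{-L},\ L\ge1.\tag{4}$$

Put $K:=\lfloor t\|\chi\|_1/(h^k\eta_j)\rfloor$. Then $\|t\psi_j-K\,\mathbb E\zeta\|_Y\le2^k\omega_j\to0$. Let $\zeta_1,\dots,\zeta_K$ be independent copies of $\zeta$, and let $R:=\sum_{n\le K}(\zeta_n-\mathbb E\zeta)$. We have $Kh^{2k}\omega_j^2\le C\omega_j^2/\eta_j\le C\eta_j^{3/7}$. Hence, for $\varepsilon>0$, Hoeffding's inequality gives
$$\mathbb P\big[|R^{(i)}(x)|>\varepsilon(1+|x|)^\gamma\big]\le2\exp\big(-c\,\varepsilon^2(1+|x|)^{2\gamma}\eta_j^{-3/7}\big).$$
Take $L:=\eta_j^{-2/5}$ and sum over $i\le k$ and $x\in e^{-L}\mathbb Z$. The sum is at most
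$$C\exp\big(\eta_j^{-2/5}\big)\sum_{n\ge1}\exp\big(-c\,\varepsilon^2n^{2\gamma}\eta_j^{-3/7}\big),$$
which tends to zero because $3/7>2/5$. Between neighbouring grid points, (4) shows that $R^{(i)}$ varies by at most $CKh^kL^{-3}\le C\eta_j^{1/5}$. For large $j$, some realization therefore satisfies $\|R\|_Y\le2\varepsilon$. Since $\sum_n\zeta_n\in G$ and $\varepsilon$ is arbitrary, (1) follows. ∎

### 4.3. Proof of Theorem 2.5 (ii).

The activation function will be a lacunary series. Each term can be made to take prescribed signs on any small collection of neurons. Nested intervals then make the contributions of all terms add up, as in Sidon's theorem on lacunary Fourier series (see [Zygmund, 1959, Chapter VI]). Integrality is used at one point only: the number of atoms of an integer-valued measure is at most its total variation.

For $\theta=(a,b)\in\mathbb R^2$, write $\theta(x):=ax+b$ and $|\theta|:=\max(|a|,|b|)$. Define
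$$\Theta(\delta):=\{\theta:|a|\ge\delta,\ |\theta|\le1/\delta\},\qquad K(\delta):=\lfloor\tfrac14\log_2(1/\delta)\rfloor.$$
The intervals called $J$ and $P$ below are closed subintervals of $[0,1]$.

**Lemma 4.2.** *For every sufficiently small $\delta>0$ there is a function $\varphi:\mathbb R\to[-1,1]$, supported in $[-4/\delta,4/\delta]$ and $2\delta^{-6}$-Lipschitz, with the following property. Let $K\le K(\delta)$, let $\theta_1,\dots,\theta_K\in\Theta(\delta)$, and let $\epsilon_1,\dots,\epsilon_K\in\{\pm1\}$. Assume that $|\theta_i-\theta_l|\ge\delta$ whenever $\epsilon_i\ne\epsilon_l$. Then every interval $J$ of length $\delta^2$ contains an interval $P$ of length $\delta^8$ on which $\varphi(\theta_i(x))=\epsilon_i$ for all $i$.*

*Proof.* Put $\lambda:=\delta^6$. Assign independent uniform signs to the nodes of $\lambda\mathbb Z\cap[-3/\delta,3/\delta]$ and the value zero to the other nodes. Let $\varphi$ be the piecewise linear interpolant.

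First fix one configuration $(K,(\theta_i),(\epsilon_i),J)$. Call $x$ *successful* if, for each $i$, all nodes at distance less than $2\lambda$ from $\theta_i(x)$ carry the sign $\epsilon_i$. There are at most four such nodes for each $i$. Success implies that $\varphi=\epsilon_i$ on $(\theta_i(x)-\lambda,\theta_i(x)+\lambda)$.

If $\epsilon_i\ne\epsilon_l$, then either $|\theta_i(x)-\theta_l(x)|\ge\delta/2$ on $[0,1]$, or the two slopes differ by at least $\delta/2$. Hence, outside a subset of $[0,1]$ of measure at most $16K^2\delta^5$, we have $|\theta_i(x)-\theta_l(x)|\ge4\lambda$ for all such pairs. At these points the sign requirements are consistent, so success has probability at least $2^{-4K}\ge\delta$.

We select such points one after another in the middle third of $J$. After selecting $x$, we discard every $x'$ with $|\theta_i(x')-\theta_l(x)|<4\lambda$ for some $i,l$. This removes measure at most $8K^2\delta^5$. For small $\delta$, we can thus select at least $\delta^{-2}$ points. They involve disjoint sets of nodes, so the probability that none is successful is at most $e^{-1/\delta}$.

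Now, for each $K$ and each choice of signs, partition the possible values of $(\theta_1,\dots,\theta_K,\min J)$ into cubes of side $\lambda/8$. Choose one admissible configuration from every cube that contains one. There are $\exp(O(\log^2\delta))$ chosen configurations. So some realization of $\varphi$ has, for each of them, a successful point $x$ in the middle third of $J$.

Let $((\theta_i'),J')$ be another configuration in the same cube. Then $P:=[x,x+\delta^8]\subseteq J'$, and $|\theta_i'(x')-\theta_i(x)|\le\delta^7+\lambda/4<\lambda$ for $x'\in P$. This proves the lemma. ∎

*Proof of Theorem 2.5 (ii). Step 1: the activation function.* Let $q:=3/4$ and $\delta_j:=\delta_0^{10^j}$. Write $\Theta_j:=\Theta(\delta_j)$ and $K_j:=K(\delta_j)$. We choose $\delta_0\le1/10$ so small that Lemma 4.2 applies to every $\delta_j$ and, for all $j\ge1$,
$$100K_j\delta_{j-1}\le q^{j+1},\qquad2q^{-j}\le K_{j-1}.\tag{5}$$
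Let $\varphi_j$ be the function of Lemma 4.2 for $\delta_j$, and put
$$\rho_j:=\sum_{i=1}^jq^i\varphi_i,\qquad\rho_0:=0,\qquad\rho:=\lim_{j\to\infty}\rho_j.$$
Then $\rho_j$ is $6\delta_j^{-6}$-Lipschitz and supported in $[-4/\delta_j,4/\delta_j]$.

For $\delta_{j+2}<h\le\delta_{j+1}$ we get $\|\Delta_h\rho\|_\infty\le6\delta_j^4+6q^j$, while $|\log h|\le10^{j+2}|\log\delta_0|$. As $q<10^{-1/9}$, the function $\rho$ is log-continuous of order $1/9$. It vanishes at infinity. Repeated use of Lemma 4.2 with the single parameter $(1,0)$ gives a point at which all $\varphi_j$ equal one. So $\rho\ne0$, and $\rho$ is non-polynomial.

*Step 2: coarsening a network.* Let $g$ be as in the theorem. After subtracting a constant,
$$g(x)=\int\rho(\theta(x))\,\mu(d\theta),$$
where $\mu$ is a finitely supported integer-valued measure on $\{a\ne0\}$. For all large $j$, the atoms of $\mu$ lie in $\Theta_j$ and are $\delta_j$-separated, and we set $\mu_j:=\mu$.

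For the remaining $j\ge1$, we define $\mu_j$ by downward recursion. Write $\mu_{j+1}=\alpha_j+\beta_j$, where $\alpha_j$ is the restriction of $\mu_{j+1}$ to $\Theta_j$. Join two atoms of $\alpha_j$ if their distance is less than $\delta_j$, and call the connected components *clusters*. Obtain $\mu_j$ from $\alpha_j$ by moving the total mass of each cluster to one of its atoms. For large $j$, this recursion holds as well, with $\beta_j=0$.

Let $T_j$ and $E_j$ be the total variations of $\mu_j$ and $\beta_j$. Then $T_{j+1}\ge T_j+E_j$. Consequently,
$$S_j:=\sum_{i\ge j}q^iT_i\ \ge\ \sum_{i\ge j}E_i\frac{q^{i+1}}{1-q}=3\sum_{i\ge j}q^iE_i.\tag{6}$$
Finally, define
$$g_j(x):=\int\rho_j(\theta(x))\,\mu_{j+1}(d\theta),\qquad z_j:=\int_{\{|a|<\delta_j\}}\rho_{j-1}(b)\,\beta_j(d\theta).$$
Then $g_0=0$, $g_j\to g$ uniformly, and $z_j=0$ for large $j$.

*Step 3: one level.* Assume that $T_{j+1}\le K_j$. We claim that every interval $P$ of length $\delta_{j-1}^8$ contains an interval $J$ of length $\delta_j^2$, which in turn contains intervals $P^\pm$ of length $\delta_j^8$, such that
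$$\pm(g_j-g_{j-1}-z_j)\ge q^j(T_j-E_j)-\tfrac16q^{j+1}T_{j+1}\qquad\text{on }P^\pm.\tag{7}$$
To prove this, note that $\mu_{j+1}$ has at most $K_j$ atoms, by integrality. With all integrands evaluated at $\theta(x)$,
$$g_j-g_{j-1}=q^j\int\varphi_j\,d(\alpha_j+\beta_j)+\int\rho_{j-1}\,d(\alpha_j-\mu_j)+\int\rho_{j-1}\,d\beta_j.\tag{8}$$

An atom of $\beta_j$ with $|a|\ge\delta_j$ satisfies $|\theta|>1/\delta_j$. If the set $\{x\in[0,1]:|\theta(x)|\le4/\delta_{j-1}\}$ is non-empty, then $|a|\ge1/(2\delta_j)$. So this set is an interval of length at most $16\delta_{j-1}^9$. By (5), we can choose $J\subseteq P$ disjoint from these at most $K_j$ intervals. On $J$, such atoms do not contribute to the last integral in (8).

The remaining atoms of $\beta_j$ have $|a|<\delta_j$, and each cluster has diameter at most $K_j\delta_j$. By the Lipschitz bound for $\rho_{j-1}$, the sum of the last two integrals in (8) therefore differs from $z_j$ on $J$ by at most
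$$12K_j\delta_{j-1}^4T_{j+1}\le\tfrac16q^{j+1}T_{j+1}.$$

Give each atom of $\alpha_j$ the sign of the total mass of its cluster, taking $+1$ if that mass is zero. Apply Lemma 4.2 to these signs and to their negatives. This yields intervals $P^\pm\subseteq J$ on which $\int\varphi_j\,d\alpha_j=\pm T_j$. Since $|\int\varphi_j\,d\beta_j|\le E_j$, we obtain (7).

*Step 4: all levels.* Let $(H_j)$ be the statement that $T_{i+1}\le K_i$ for all $i\ge j$. It holds for large $j$.

Assume $(H_j)$, and let $P$ have length $\delta_{j-1}^8$. Apply Step 3 at the levels $j,j+1,\dots$, once always passing to $P^+$ and once always passing to $P^-$. The nested intervals shrink to points $x^\pm$ in a common interval $J\subseteq P$ of length $\delta_j^2$. Summing (7) and using (6), we find
$$\pm\Big(g(x^\pm)-g_{j-1}(x^\pm)-\sum_{i\ge j}z_i\Big)\ge\Big(1-\frac13-\frac16\Big)S_j=\frac12S_j.\tag{9}$$
As $\mu_j$ is supported in $\Theta_j$, the function $g_{j-1}$ varies on $J$ by at most $6\delta_{j-1}^4T_j\le q^jT_j/2$. Hence
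$$1\ge g(x^+)-g(x^-)\ge S_j-\tfrac12q^jT_j\ge\tfrac12q^jT_j.$$
By (5), this gives $T_j\le K_{j-1}$. So $(H_j)$ implies $(H_{j-1})$ for $j\ge2$, and $(H_1)$ holds.

We now use (9) with $j=1$, where $g_0=0$. By the intermediate value theorem, $g$ takes the value $\sum_iz_i$ in every interval $P$ of length $\delta_0^8$. This proves the stated property. It follows that no element of $\mathcal{NN}^\rho(\mathbb Z)$ is within $1/8$ of $x\mapsto x/2$ on $[0,1]$. ∎

### 4.4. Proof of Theorem 2.7.

*Necessity.* Since $\operatorname{cone}(D)\ne\mathbb R^d$, there is $w\ne0$ with $w^\top v\ge0$ for all $v\in D$. Thus $w^\top g$ has non-negative readouts for every $g\in\mathcal{NN}^\rho(\operatorname{cone}(D))$.

For (i), suppose that $\Lambda^s\rho$ has constant sign. Choose $\gamma>\gamma_0$, with $\gamma<s$ unless $s\in2\mathbb N_0$. Take a non-zero test function $\phi\ge0$. Then
$$l(f):=\int w^\top f(xe_1)\,\Lambda^s\phi(x)\,dx$$
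is a non-zero continuous functional on $\mathcal B^k_\gamma(\mathbb R^m;\mathbb R^d)$. For real $a\ne0$, the homogeneity of $\Lambda^s$ gives
$$\int\rho(ax+b)\,\Lambda^s\phi(x)\,dx=|a|^{s-1}\Big\langle\Lambda^s\rho,\ \phi\Big(\frac{\cdot-b}a\Big)\Big\rangle.\tag{10}$$
By (10) and continuity at $a=0$, the functional $l$ has constant sign on $\mathcal{NN}^\rho(\operatorname{cone}(D))$. This set is therefore not dense.

For (ii), suppose that $\rho^{(2j)}$ has constant sign. Then $\partial_1^{2j}(w^\top g)$ has the same sign for all $g\in\mathcal{NN}^\rho(\operatorname{cone}(D))$. This property passes to $L^1$-limits. Hence even $\mathcal{NN}^\rho(\operatorname{cone}(D))$ is not dense in $L^1((0,1)^m;\mathbb R^d)$.

*Sufficiency in (i).* An oscillating function is non-polynomial. By Lemma 4.1, it suffices to show that the univariate networks with non-negative readouts are dense in $Y$ for each $\gamma>\gamma_0$. Suppose not. By the Hahn–Banach theorem, some non-zero $l\in Y^*$ is non-negative on all neurons.

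Embedding $Y$ into $C_0(\mathbb R)^{k+1}$, we can write $l(f)=\sum_{i\le k}\int f^{(i)}d\nu_i$ with $\int(1+|x|)^\gamma d|\nu_i|<\infty$. Choose a mollifier $\kappa\ge0$ for which the functional $f\mapsto\int\kappa(y)\,l(f(\cdot+y))\,dy$ is non-zero. This functional has the density $p:=\sum_i(-1)^i\kappa^{(i)}*\nu_i$, and $\int(1+|x|)^\gamma|p|<\infty$. The continuous function
$$H(a,b):=\int\rho(ax+b)\,p(x)\,dx$$
is non-negative, and it is not identically zero by Theorem 2.3. Both properties persist when $p(x)$ is replaced by $p(x)+p(-x)$. So we may assume that $p$ is even.

Fix a non-integer $s\in(\gamma_0,\gamma)$. For a test function $\phi\ge0$, define
$$\sigma(t):=\int\rho(t+b)\phi(b)\,db,\qquad R(t):=\sigma(t)-\sum_{i<s}\frac{\sigma^{(i)}(0)}{i!}t^i.$$
Then $R(t)=O(|t|^{\lceil s\rceil})$ at zero and $R(t)=O(|t|^{\max(\gamma_0,\lfloor s\rfloor)})$ at infinity. In particular, $|R(t)|\le C|t|^s$ and $\int|R(t)||t|^{-1-s}dt<\infty$. With $m_i:=\int x^ip(x)\,dx$, we have
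$$0\le I(a):=\int H(a,b)\phi(b)\,db=\sum_{i<s}\frac{m_i\langle\rho^{(i)},\phi\rangle}{i!}a^i+\int R(ax)\,p(x)\,dx.\tag{11}$$

Suppose first that $m_i\ne0$ for some $i<s$, and take the least such $i$. It is even, because $p$ is even. Divide (11) by $a^i$ and let $a\downarrow0$. We obtain $m_i\langle\rho^{(i)},\phi\rangle\ge0$ for all $\phi\ge0$. So $\Lambda^i\rho$ has constant sign, which is a contradiction.

Otherwise, all these moments vanish, and Fubini's theorem gives
$$\int_{\mathbb R}\frac{I(a)}{|a|^{1+s}}\,da=\int|x|^sp(x)\,dx\cdot\int_{\mathbb R}\frac{R(t)}{|t|^{1+s}}\,dt.\tag{12}$$
Here $R(t)=\int\rho(y)\,r_t(y)\,dy$, where
$$r_t(y):=\phi(y-t)-\sum_{i<s}\frac{(-t)^i}{i!}\phi^{(i)}(y).$$
Taking the Fourier transform in $y$ and rescaling $t$ shows that $\int r_t|t|^{-1-s}dt=C_s\Lambda^s\phi$, with a real constant $C_s$ independent of $\phi$. Moreover, $\int|\rho\,r_t|\,dy$ obeys the same bounds as $R(t)$, so Fubini's theorem applies again. Hence the right-hand side of (12) equals $C'\langle\Lambda^s\rho,\phi\rangle$, with $C'$ independent of $\phi$.

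The left-hand side of (12) is always non-negative, and it is positive for some $\phi$ because $H\not\equiv0$. Thus $C'\ne0$, and $\Lambda^s\rho$ has constant sign. This is again a contradiction.

*Sufficiency in (ii).* We combine a quadrature rule having unit weights with the small-weight Taylor argument of [Leshno et al., 1993]. Let $S$ be the closure in $C^k(\mathbb R)$ of the univariate networks with all readouts equal to one. By Lemma 4.1, it suffices to show that $S$ contains all polynomials.

Since $\rho$ changes sign, its range contains a neighbourhood of zero. The neurons with $a=0$ then show that $S$ contains all constants. Let $j\ge1$, assume that $S$ contains the polynomials of degree less than $j$, and let $t\ne0$.

By hypothesis, there is a test function $\phi\ge0$ with $\int\phi=1$ and $\langle\rho^{(j)},\phi\rangle\ne0$. If $j$ is even, we can also arrange that this number has the sign of $t$. After a small perturbation, the support of $\phi$ is an interval on whose interior $\phi>0$. Let $Q$ be the distribution function of $\phi$, and define $\sigma$ as above.

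For $T\in\mathbb N$, put $b_n:=Q^{-1}((n-\frac12)/T)$, $n=1,\dots,T$. Let $e(y):=\lfloor y+\frac12\rfloor-y$, which is periodic with mean zero. Integration by parts gives, for $i\le k$,
$$\sum_{n=1}^T\rho^{(i)}(x+b_n)-T\sigma^{(i)}(x)=-\int_{\operatorname{supp}\phi}\rho^{(i+1)}(x+b)\,e(TQ(b))\,db.$$
By the substitution $y=Q(b)$ and the Riemann–Lebesgue lemma for periodic functions, $e(TQ)\to0$ weakly-$*$ in $L^\infty(\operatorname{supp}\phi)$. As $x$ ranges over a compact set, the functions $\rho^{(i+1)}(x+\cdot)$ form a compact subset of $L^1(\operatorname{supp}\phi)$. Hence
$$\sum_{n=1}^T\rho(\cdot+b_n)-T\sigma\to0\qquad\text{in }C^k(\mathbb R).$$

By the choice of $\phi$, there are real numbers $a_T\to0$ with $Ta_T^j\sigma^{(j)}(0)/j!=t$. Taylor's theorem now yields
$$\sum_{n=1}^T\rho(a_Tx+b_n)-T\sum_{i<j}\frac{\sigma^{(i)}(0)}{i!}(a_Tx)^i\ \longrightarrow\ tx^j\qquad\text{in }C^k(\mathbb R).$$
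The left-hand side belongs to $S$. So $tx^j\in S$, which completes the induction. ∎

### 4.5. Proof of Example 2.8.

In each case $\rho^{(k)}$ is Lipschitz, which gives log-continuity. The functions in (iii) are non-negative or convex, so they are not oscillating.

If $\Lambda^s\rho=0$, then (10) and Theorem 2.3 show that $\rho$ is a polynomial. The functions in (i) change sign, and $\Lambda^s\rho$ is odd for $s>0$. An odd distribution of constant sign is zero, so (i) follows.

In (ii), we have $\rho(t)=tQ(t)$, where $Q$ is the normal or the logistic distribution function. Both $\rho$ and $\rho''$ change sign. For $s>2$, the linear growth of $\rho$ and (10) give
$$\langle\Lambda^s\rho,\phi(\cdot/a)\rangle=O(a^{2-s})\to0\qquad(a\to\infty).$$
Take $\phi\ge0$ equal to one near zero. Then constant sign would force $\Lambda^s\rho=0$, which is impossible. Hence $\rho$ is $2$-oscillating.

On the other hand, $\rho''$ is a Schwartz function with integral one. For $0<\varepsilon\le1/2$, the Riesz potential formula gives $\Lambda^{1+\varepsilon}\rho=-C_\varepsilon|\cdot|^{-\varepsilon}*\rho''$ with $C_\varepsilon>0$. The ratio $r:=(1+|t|)/|t-y|$ satisfies
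$$\frac1{1+|y|}\le r\le1+\frac{1+|y|}{|t-y|},\qquad|r^\varepsilon-1|\le2\varepsilon\,(r^{1/2}+r^{-1/2}).$$
It follows that $(1+|t|)^\varepsilon(|\cdot|^{-\varepsilon}*\rho'')(t)=1+O(\varepsilon)$ uniformly in $t$. Thus $\Lambda^{1+\varepsilon}\rho<0$ for small $\varepsilon$, and $\rho$ is not $1$-oscillating. ∎

## 5. PROOFS OF RESULTS IN SECTION 3

We first pass from deterministic density to pruning. For $\vartheta=(v,a,b)$, write $\varphi_\vartheta:=v\rho(a^\top\cdot-b)\in X$, and put $\vartheta_n:=(V_n,A_n,B_n)$.

**Proposition 5.1.** *Let Assumption 3.1 hold, let $X$ be $(k,U,\gamma)$-approximable, and let $\rho\in\mathcal B^k_\gamma(\mathbb R)$. Assume that $\mathcal{NN}^\rho(D)$ is dense in $X$, or that $c_N\to0$ and $\mathcal{NN}^\rho(\operatorname{cone}(D))$ is dense in $X$. Then pruning is universal in $X$.*

*Proof.* Take a countable base of open sets $O_1\times O_2\subseteq\mathbb R^d\times\mathbb R^{m+1}$. Condition on $(V_n)$ and apply the strong law of large numbers along the indices with $V_n\in O_1$. This gives an event of probability one on which
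$$\liminf_{N\to\infty}\tfrac1N\,\#\{n\le N:\vartheta_n\in O\}>0\tag{13}$$
for every open set $O$ meeting $D\times\mathbb R^{m+1}$. We show that, on this event and for every $f\in X$,
$$\mathcal E_N(f):=\min_{M\in\{0,1\}^N}\Big\|f-c_N\sum_{n\le N}M_n\varphi_{\vartheta_n}\Big\|_X\longrightarrow0.\tag{14}$$
Since $(c_N)$ is bounded, it suffices to argue along subsequences on which $c_N\to c\ge0$. Fix $\varepsilon>0$.

If $c>0$, then $\mathcal{NN}^\rho(D)$ is dense by hypothesis. Approximate $f/c$ by one of its elements. By (13) and continuity, its terms can be replaced by terms $\varphi_{\vartheta_n}$ with distinct indices. So there is a finite set $I$ with $\|f-c\sum_{n\in I}\varphi_{\vartheta_n}\|_X<\varepsilon$, and $\limsup\mathcal E_N(f)\le\varepsilon$.

If $c=0$, choose finitely many distinct points $\vartheta^i\in D\times\mathbb R^{m+1}$ and numbers $t_i>0$ such that $\|f-\sum_it_i\varphi_{\vartheta^i}\|_X<\varepsilon$. Choose disjoint neighbourhoods $O_i$ of these points on which $\|\varphi_\vartheta-\varphi_{\vartheta^i}\|_X\le\varepsilon/\sum_lt_l$. By (13) and $Nc_N\to\infty$, for large $N$ we can keep exactly $\lfloor t_i/c_N\rfloor$ neurons from each $O_i$ and discard all others. Then
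$$\mathcal E_N(f)\le2\varepsilon+c_N\sum_i\|\varphi_{\vartheta^i}\|_X.$$
This proves (14).

Now let $F\in L^r(\Omega,\mathcal F_{A,B,V},\mathbb P;X)$. Define $\Phi_N(\omega)$ by the lexicographically first mask attaining $\mathcal E_N(F(\omega))$. This mask is measurable, since only finitely many measurable quantities are compared. By (14), $\Phi_N\to F$ almost surely. Comparison with the zero mask gives $\|F-\Phi_N\|_X\le\|F\|_X$, so dominated convergence yields convergence in $L^r$. ∎

*Proof of Theorem 3.3.* Part (i) follows from Proposition 5.1, together with Theorem 2.3 if $c_N\to0$ and with Theorem 2.5 (i) otherwise.

For (ii), let $O\subseteq X$ be open and non-empty. By Theorem 2.5 (i), it contains an element of $\mathcal{NN}^\rho(D)$ with some number $K\ge1$ of terms. By continuity, the independent events
$$\Big\{\sum_{n=jK+1}^{(j+1)K}\varphi_{\vartheta_n}\in O\Big\},\qquad j\in\mathbb N_0,$$
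have the same positive probability. So one of them occurs almost surely. Since $X$ has a countable base, (ii) follows.

For (iii), suppose that $c_N\ge2c>0$ for infinitely many $N$, and let $f(u):=cu_1$. Assume that, for such an $N$, some realization satisfies $\|\Phi_N-f\|_X\le c/4$. Then $g(x):=\Phi_N(xe_1)/c_N$ has integer readouts and oscillation at most one on $[0,1]$. By Theorem 2.5 (ii), there are $x\le1/10$ and $x'\ge9/10$ with
$$0=\Phi_N(x'e_1)-\Phi_N(xe_1)\ge\tfrac45c-\tfrac12c>0.$$
This contradiction shows that pruning is not universal. ∎

*Proof of Theorem 3.4.* Sufficiency follows from Theorem 2.7 and Proposition 5.1. Conversely, every realization of a pruned network belongs to $\mathcal{NN}^\rho(\operatorname{cone}(D))$. If the condition in (i) or (ii) fails, the necessity part of Section 4.4 gives a space of the required kind in which this set is not dense. A deterministic function outside its closure cannot be approximated. ∎
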